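# Zero-Sum Games with One Unilateral Contact: When a Value Exists Beyond the Zeno Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon two-player zero-sum games for mechanical systems with one frictionless unilateral contact and a constant restitution coefficient $e\in[0,1]$. The players act during flows, the data are bounded and Lipschitz, and Isaacs' condition holds. Motions may graze the obstacle, pass through accumulations of impacts, and fail to be unique. We continue them by adding a vanishing impulse to the rebounds. The upper and lower values then converge to a common limit at almost every initial condition, for all but countably many values of a parameter that gives one player an additional normal force. This requires no transversality or controllability. If one player can both make and break the contact, the parameter is unnecessary and convergence holds everywhere. For $e=0$, the limit is also the value of the rigid-body game, in which the body may stick to the obstacle. For each $e>0$, we exhibit a rigid-body game that has no value from rest for a whole interval of parameters.

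## 1 Introduction

### 1.1 Background

Leudo and Sanfelice [14] formulate zero-sum games for hybrid systems in the framework of [11]. They prove that a differentiable solution of a pair of Hamilton–Jacobi–Bellman–Isaacs (HJBI) equations yields a saddle point. They ask for conditions on the data alone under which such a game has a solution. One of their examples is a bouncing ball, whose impacts accumulate in finite time. In hybrid time, play ends at this Zeno time, although the physical system continues to evolve.

Classical existence theorems for hybrid optimal control and games [6, 9] assume that flows cross the jump set transversally and that jumps land away from it. An impact system violates both assumptions at states where the gap and the normal velocity vanish. Grazing, Zeno accumulation, sticking and lift-off all occur there. Even smooth forces can produce several motions from such a state [2, 17].

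A motion can be continued past a Zeno time by letting the body stick to the obstacle [1]. It can also be continued by regularizing the impacts [12], for instance by representing lasting contact through small collisions [16]. We ask whether either continuation gives the game a value.

### 1.2 Contribution and Applications

We consider one frictionless contact, constant restitution, a finite horizon, bounded Lipschitz data, and Isaacs' condition. There are no inputs or costs at jumps. Strategies are pure sampled feedbacks. The results are as follows.

- **Theorem 4.1.** For each $e\in[0,1]$, the upper and lower values of the regularized games have a common limit at almost every initial condition, for all but countably many values of an authority parameter. If one player can both make and break the contact, the limit exists everywhere without this parameter.
- **Theorem 4.2.** For $e=0$, the game with sticking has the same value under the same conditions, even though motions need not be unique.
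- **Theorem 6.1.** For each $e>0$, there is a forced bouncing ball for which the game with sticking has no value from rest, for all small values of the parameter.

Thus the generic existence theorem holds for sticking exactly when impacts are plastic, whereas for the regularization it holds for every $e$. The positive results follow from a comparison theorem for a nonconvex, noncoercive HJBI equation with a singular set of codimension two.

### 1.3 Notation

We write $y=(p,v)\in Y:=\mathbb R_{\ge0}\times\mathbb R$ and $x=(y,z)\in X:=Y\times\mathbb R^d$. In either space, the flight, impact and contact sets are
$$\mathcal F=\{p>0\}\cup\{p=0,\ v>0\},\qquad \mathcal I=\{p=0,\ v<0\},\qquad \mathcal Z=\{p=v=0\}.$$
The map $G$ replaces $v$ by $-ev$. Test functions are $C^1$, and local extrema are relative to the domain of the function. We abbreviate upper and lower semicontinuous as usc and lsc. The relaxed limits of [3] are
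$$\limsup{}^*f_n(y)=\sup\{\limsup f_n(y_n):y_n\to y\},\qquad \liminf{}_*f_n=-\limsup{}^*(-f_n).$$

## 2 Preliminaries

### 2.1 Impact Systems with Inputs

Consider
$$\dot p=v,\quad \dot v=a(x,u),\quad \dot z=b(x,u)\quad (x\in X),\qquad x^+=G(x)\quad(x\in\mathcal I),\tag{1}$$
where $u=(u_1,u_2)\in\mathsf U_1\times\mathsf U_2$. For a Lagrangian system, $p$ is the gap. The vector $z$ collects the other coordinates and their conjugate momenta, which a normal impulse leaves unchanged. Let $L(x,u)$ be a running cost and $q(x)$ a terminal cost.

**Assumption 2.1.** The sets $\mathsf U_i$ are compact and nonempty. The functions $a,b,L$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The function $q$ is bounded and continuous, with $q=q\circ G$ on $\mathcal I$. For all $(x,s,\zeta)$,
$$H(x,s,\zeta):=\min_{u_1}\max_{u_2}\{L+sa+\zeta\cdot b\}=\max_{u_2}\min_{u_1}\{L+sa+\zeta\cdot b\}.$$

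This assumption is in force throughout. We denote by $A>0$ a bound on $|a|$.

### 2.2 Motions Beyond the Zeno Time

For $\varepsilon\ge0$ and $v\le0$, put
$$R_\varepsilon(v)=[\max\{-ev,\varepsilon\},\ -ev+\varepsilon].$$

**Definition 2.2** ($\varepsilon$-motion). Given a measurable input on $[t_0,T]$, an $\varepsilon$-motion is a left-continuous path in $X$ with $p,z$ Lipschitz, with $\dot p=v$ and $\dot z=b$ almost everywhere, and with
$$v(t)=v(t_0)+\int_{t_0}^t a\,dt'+m([t_0,t)).$$
Here $m$ is a finite nonnegative measure carried by $\{t:p(t)=0\}$, subject to the following rule.

- If $\varepsilon>0$, then $m$ is a finite sum of atoms. At each atom, $v(t)\le0$ and $v(t^+)\in R_\varepsilon(v(t))$.
- If $\varepsilon=0$, then $v(t^+)=-ev(t)$ whenever $t<T$, $p(t)=0$ and $v(t)\le0$. The measure $m$ has no other atoms.

For $\varepsilon>0$, these are the solutions of a hybrid inclusion with flow set $X$ and jump set $\mathcal I\cup\mathcal Z$. For $\varepsilon=0$, they are the usual rigid-body motions [2], which include sticking.

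**Lemma 2.3** (Properties of motions).

1. Every $\varepsilon$-motion satisfies $|v(t)|\le|v(t_0)|+2A(t-t_0)+\varepsilon$.
2. Let $\varepsilon_n\to\varepsilon$, and let $\varepsilon_n$-motions start at $(t_n,x_n)\to(t,x)$ with $x\in\mathcal I$. For small $\delta>0$, each limit of their states at time $t+\delta$ is within $O(\delta)$ of $\{0\}\times R_\varepsilon(v)\times\{z\}$.
3. For each $\varepsilon\ge0$, each initial state and each constant input, an $\varepsilon$-motion exists.

**Proof.** If $\varepsilon>0$, jumps are at least $2\varepsilon/A$ apart, and each increases $|v|$ by at most $\varepsilon$. If $\varepsilon=0$, jumps do not increase $|v|$. Moreover, $v=0$ almost everywhere for the nonatomic part of $m$, because $p$ is minimal at those times. Hence $d(v^2)\le2A|v|\,dt$. This proves item 1.

In item 2, an impact occurs after time $o(1)$. If $e>0$ or $\varepsilon>0$, no second impact occurs before $t+\delta$. Otherwise, apply item 1 after the impact.

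For item 3 with $\varepsilon>0$, jump whenever the state is in $\mathcal I\cup\mathcal Z$. As $\varepsilon\to0$, item 1 and Helly's theorem give a limit that satisfies the integral equations, with $m$ carried by $\{p=0\}$. The argument for item 2 gives the impact law where $v(t)<0$, and item 1 gives it where $v(t)=0$. ∎

## 3 Two-Player Zero-Sum Games with Impacts

### 3.1 Game Formulation

Player $P_1$ minimizes and player $P_2$ maximizes
$$\mathcal J=\int_{t}^T L(x,u)\,dt'+q(x(T)).$$
Strategies are sampled feedbacks, in the spirit of [13]. At each sampling time, the player uses the states sampled so far to select an input value and a later sampling time, and holds the input until then. The time $T$ must be reached after finitely many samples along every sequence of observations.

### 3.2 Solution Concept

The upper and lower values from $(t,x)$ are
$$\mathcal J_+^\varepsilon(t,x)=\inf_{\sigma_1}\ \sup\mathcal J,\qquad \mathcal J_-^\varepsilon(t,x)=\sup_{\sigma_2}\ \inf\mathcal J,$$
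where $\sigma_i$ is a strategy of $P_i$. Each inner extremum is over all measurable inputs of the opponent and all resulting $\varepsilon$-motions. Thus each player must also guard against nonuniqueness. By Lemma 2.3, any two strategies generate a common motion. Hence the values are bounded and $\mathcal J^\varepsilon_-\le\mathcal J^\varepsilon_+$.

**Definition 3.1** (Limiting and rigid values). The game has a *limiting value* at $(t,x)$ if both $\mathcal J_\pm^\varepsilon(t',x')$ converge to the same number as $(\varepsilon,t',x')\to(0^+,t,x)$. It has a *rigid value* at $(t,x)$ if $\mathcal J^0_+(t,x)=\mathcal J^0_-(t,x)$.

A value provides approximate saddle points of any prescribed accuracy. In the first case these exist for all sufficiently small $\varepsilon>0$.

### 3.3 Problem Statement

We seek conditions on the data under which these values exist. Define
$$\alpha(x)=\max_{u_1}\min_{u_2}a(x,u),\qquad \beta(x)=\min_{u_1}\max_{u_2}a(x,u).$$
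The condition
$$\alpha(x)\beta(x)<0\qquad\forall x\in\mathcal Z\tag{2}$$
says that one player can impose either sign on the normal acceleration at contact.

To treat systems that violate (2), we embed the game in a family. For $\theta\in\mathbb R$, the *$\theta$-game* has normal acceleration $a+u_0$, where $|u_0|\le|\theta|$. The additional input is free of cost. It belongs to $P_1$ if $\theta>0$ and to $P_2$ if $\theta<0$. The $\theta$-game satisfies Assumption 2.1 with Hamiltonian
$$H_\theta(x,s,\zeta)=H(x,s,\zeta)-\theta|s|.$$

## 4 HJBI Equations and Existence of the Value

**Theorem 4.1** (Existence of the limiting value). *Let $e\in[0,1]$ and let Assumption 2.1 hold.*

1. *Let $\varpi$ be a finite Borel measure on $[0,T]\times X$. For all but countably many $\theta$, the $\theta$-game has a limiting value $\varpi$-almost everywhere.*
2. *If (2) holds, the original game has a limiting value everywhere. This value is continuous and the convergence is locally uniform.*

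In item 1, $\varpi$ may be equivalent to Lebesgue measure, or it may be concentrated at one prescribed initial condition.

For $\varphi\in C^1$, put $\mathcal L\varphi=\varphi_t+v\varphi_p+H(x,\varphi_v,\varphi_z)$. A bounded usc function $W$ on $[0,T]\times X$ is a *subsolution* if $W(T,\cdot)\le q$ and the following hold for $t<T$:

- **(Flight)** $\mathcal L\varphi\ge0$ at each local maximum of $W-\varphi$ with $x\in\mathcal F$.
- **(Impact)** $W(t,x)\le W(t,G(x))$ for $x\in\mathcal I$.
- **(Contact)** $\mathcal L\varphi\ge0$ at each point with $x\in\mathcal Z$ where $\varphi_v<0$ and $W-\varphi$ has a local maximum relative to $\{v\ge0\}$.

A bounded lsc *supersolution* is defined with minima, with $\varphi_v>0$, and with the inequalities for $W$ and $\mathcal L\varphi$ reversed.

**Theorem 4.2** (Plastic impacts). *Let $e=0$. The conclusions of Theorem 4.1 remain valid when $\varepsilon=0$ is allowed in the limit. In particular, under the conditions of either item, the rigid value exists at the stated initial conditions and equals the limiting value. Under (2), it is the only bounded continuous function that is both a subsolution and a supersolution.*

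**Remark 4.3** (Exceptional parameters occur). Ballard [2] constructs a smooth time-dependent force for which a particle with $e=0$ has two motions from rest. Take $z=t$, singleton input sets, and a terminal cost that distinguishes these motions. The resulting game has no rigid value at rest for $\theta=0$.

### 4.1 Proof of Theorems 4.1 and 4.2

For the $\theta$-game, define
$$W^+_\theta=\limsup_{\varepsilon\to0}{}^*\mathcal J_+^\varepsilon,\qquad W^-_\theta=\liminf_{\varepsilon\to0}{}_*\,\mathcal J_-^\varepsilon .$$
We use $\varepsilon>0$ when $e>0$, and $\varepsilon\ge0$ when $e=0$. Clearly $W^-_\theta\le W^+_\theta$. The proof rests on the next two results.

**Proposition 4.4** (Dynamic programming). *The function $W^+$ is a subsolution. For $\varepsilon>0$, let $W^\varepsilon$ be the usc envelope of $\mathcal J^\varepsilon_+$. At each $(t,x)$ with $t<T$, at least one of the following holds:*

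1. *$x\in\mathcal I\cup\mathcal Z$, and $W^\varepsilon(t,x)\le W^\varepsilon(t,0,r,z)$ for some $r\in R_\varepsilon(v)$;*
2. *$x\in\mathcal F\cup\mathcal Z$, and $\mathcal L\varphi\ge0$ whenever $W^\varepsilon-\varphi$ has a local maximum there.*

*The symmetric statements hold for the lower values.*

**Proof.** Player $P_1$ may hold any input $u_1$ until time $t+\delta$ and play nearly optimally afterwards. Apply this along a sequence realizing $W^+(t,x)$, select nearly worst motions, and extract a subsequence. Their running costs tend to some $\ell$ and their end states tend to some $x^\delta$, with
$$W^+(t,x)\le\ell+W^+(t+\delta,x^\delta).\tag{3}$$
Letting $\delta\to0$ and using Lemma 2.3 gives (Impact). Motions starting near $(T,x)$ end near $x$ or, if $x\in\mathcal I$, possibly near $G(x)$. This gives the terminal inequality.

Suppose that $\mathcal L\varphi(t,x)<0$. Choose $u_1$ and $c>0$ such that
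$$L+\varphi_t+v\varphi_p+a\varphi_v+b\cdot\varphi_z\le-c$$
nearby, for all $u_2$. If $x\in\mathcal F$, then $m=0$ for a short time. If $\varphi_v<0$, the measure $m$ can only decrease $\varphi$. In both cases (3) gives
$$(W^+-\varphi)(t+\delta,x^\delta)\ge(W^+-\varphi)(t,x)+c\delta.\tag{4}$$
This proves (Flight).

Suppose that (Contact) fails at $(t,x)$, and normalize the maximum to zero. Fix a small $\tau>0$ and iterate (4) with $\delta=\tau/N$. We obtain points $x_0=x,x_1,\dots,x_N$ near $x$ with
$$(W^+-\varphi)(t+k\delta,x_k)\ge ck\delta.$$
Hence $v_k<0$ for $k\ge1$. Since $m\ge0$, we have $p_k-p_{k-1}\le\delta(v_k+A\delta)$. Summation gives $p_k\le A\tau\delta$ and $\sum_k|v_k|\le NA\delta$. Thus some $k\ge N/2$ has $|v_k|\le2A\delta$. Letting $N\to\infty$ produces a nearby point of $\mathcal Z$ where $W^+-\varphi\ge c\tau/2$, a contradiction.

Inequality (3) also holds for $W^\varepsilon$. It gives item 1 on $\mathcal I$ and item 2 on $\mathcal F$. Let $x\in\mathcal Z$ and $\delta<\varepsilon/A$, so that the selected motions jump at most once. If they do jump for some $u_1$ and arbitrarily small $\delta$, then $x^\delta\to(0,\varepsilon,z)$ and item 1 follows. Otherwise (4) applies and gives item 2.

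Exchanging the players and using Isaacs' condition gives the symmetric statements. ∎

**Theorem 4.5** (Comparison). *The inequality $W^+_{\theta'}\le W^-_\theta$ holds if either*

*(i) $\theta<\theta'$, or*

*(ii) $\theta=\theta'=0$ and (2) holds.*

*For $e=0$, it holds in both cases for every subsolution of the $\theta'$-game and every supersolution of the $\theta$-game.*

We prove Theorem 4.5 in Section 5. It implies that $f(\theta)=\int W^+_\theta\,d\varpi$ is nonincreasing, and that
$$f(\theta^+)\le\int W^-_\theta\,d\varpi\le f(\theta).$$
At each continuity point of $f$, therefore, $W^+_\theta=W^-_\theta$ almost everywhere. Under (2), $W^+_0=W^-_0$ everywhere, which gives continuity and locally uniform convergence. The last sentence of Theorem 4.5 gives uniqueness. This proves Theorems 4.1 and 4.2. ∎

## 5 Comparison at the Contact Set

The proof of Theorem 4.5 reduces to a problem in the half-plane $Y$. We proceed as follows.

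a) We bound an ordered planar subsolution and supersolution linearly near the origin.

b) We show that their blow-ups are strictly ordered, even when taken along different sequences of scales.

c) We show that this order contradicts the conditions at the origin.

d) We derive the planar problem from a failure of Theorem 4.5.

### 5.1 The Planar Problem

Fix $\gamma>0$ and a function $h:\mathbb R\to\mathbb R$ with Lipschitz constant $A$. Assume that, for some numbers $\alpha,\beta$ and $C_0>0$,
$$|h(s)-\beta s|\le C_0\quad(s\ge0),\qquad |h(s)-\alpha s|\le C_0\quad(s\le0).\tag{5}$$
Put
$$Q=\{y\in Y:v\ge0\},\quad [y]=\sqrt p+|v|,\quad \rho\circ y=(\rho^2p,\rho v),\quad U_\rho(y)=U(\rho\circ y)/\rho.$$
A function is *homogeneous* if $U_\rho=U$ for all $\rho>0$.

An usc function $U:Y\to[-\infty,\infty)$ *flows at* $y$ if
$$v\varphi_p+h(\varphi_v)\ge\gamma(1+|\varphi_v|)$$
whenever $U-\varphi$ has a finite local maximum at $y$. Given $R\in(0,\infty]$, call $y$ *active* if $[y]<R$ and $U(y)>-R$. We call $U$ a *strict subsolution of radius $R$* if:

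- $U(0)=0$;
- $U$ flows at the active points of $\mathcal F$;
- $U(y)\le U(G(y))-\gamma|v|$ at the active points of $\mathcal I$.

We use two conditions at the origin.

- **(Z)** If $s\le0$ and $U\le sv$ near $0$ in $Q$, then $h(s)\ge\gamma(1+|s|)$.
- **(K)** There are usc functions $U^n$, positive numbers $\varepsilon_n\to0$, and points $y_n\to0$ such that $\limsup^*U^n\le U$ and $U^n(y_n)\to0$. Each active point of $U^n$ is either a point of $\mathcal F\cup\{0\}$ where $U^n$ flows, or a *kick point*. A kick point is a point $y\in\mathcal I\cup\{0\}$ with
$$U^n(y)\le U^n(0,r)-\gamma\varepsilon_n\quad\text{for some }r\in R_{\varepsilon_n}(v).$$

The corresponding notions for a strict supersolution $V$ are those of $-V$ for the Hamiltonian $-h(-s)$. This symmetry exchanges $\alpha$ and $\beta$. The dilation $U\mapsto U_\rho$ preserves strict subsolutions and divides the radius by $\rho$.

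**Theorem 5.1** (No touching at the origin). *There are no strict subsolution $U$ and strict supersolution $V$, of positive radius, such that $U\le V$, both satisfy (Z), and, when $e>0$, both satisfy (K).*

We begin with two tools. In the first, the term $\gamma|\varphi_v|$ pays for a relative acceleration between the two states being compared.

**Lemma 5.2** (Displaced comparison). *Let $d\in C^2([0,\tau])$ satisfy $|\ddot d|\le\gamma$, and put $D=(d,\dot d)$. Let $\omega\in C^1$. Suppose that*
$$U(y+D(t))-V(y)-\omega(t,y)$$
*has a finite local maximum at $(\bar t,\bar y)$ with $\bar t<\tau$. Suppose that $U$ flows at all points near $\bar y+D(\bar t)$ where its value is near $U(\bar y+D(\bar t))$, and likewise for $V$ near $\bar y$. Then*
$$\omega_t+v\omega_p+A|\omega_v|\ge2\gamma\quad\text{at }(\bar t,\bar y).$$

**Proof.** We may assume that the maximum is strict. On a small compact neighborhood, maximize
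$$U(y_1)-V(y_2)-\omega(t,y_2)-\frac{|y_1-y_2-D(t)|^2}{2\nu}.$$
As $\nu\to0$, the maximizers and the values of $U,V$ converge to those at the original maximum, and the penalty tends to zero. With $(\pi,s)=(y_1-y_2-D(t))/\nu$, we have
$$v_1\pi+h(s)\ge\gamma+\gamma|s|,\qquad v_2(\pi-\omega_p)+h(s-\omega_v)\le-\gamma,\qquad \pi\dot d+s\ddot d\le\omega_t .$$
Since $v_1-v_2=\dot d+\nu s$, these inequalities give
$$\omega_t+v_2\omega_p+A|\omega_v|+\nu s\pi\ge2\gamma.$$
Finally, $\nu s\pi\to0$. ∎

An *arc* is a solution of $\dot p=v$, $\dot v=a(t)$ that lies in $\mathcal F$, except possibly at its end.

**Lemma 5.3** (Monotonicity along arcs). *Let $y_0\in\mathcal F$. The following statements hold until the arc leaves $\mathcal F$, as long as $t<R/(2C_0)$ and $[y(t)]<R$.*

1. *If $U(y_0)>-R/2$, some arc from $y_0$ with $|a|\le A$ satisfies $U(y(t))\ge U(y_0)-C_0t$. If $\beta\le\alpha$, so does every arc with piecewise constant $a\in[\beta-\gamma,\alpha+\gamma]$. The same is true of the functions $U^n$ in (K).*
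2. *If $V(y_0)<R/2$, some arc from $y_0$ with $|a|\le A$ satisfies $V(y(t))\le V(y_0)+C_0t$. If $\beta\le\alpha$, it can be chosen with $a\in[\beta,\alpha]$.*

**Proof.** We use the weak decrease theorem [8, Theorem 4.6.1]. Let $f$ be lsc on an open set. Let $\Gamma$ be an upper semicontinuous map with nonempty compact convex values and linear growth. Suppose that $\min_{k\in\Gamma(x)}\zeta\cdot k\le0$ for every proximal subgradient $\zeta$ of $f$ at every $x$. Then, from each initial point $x_0$, some solution of $\dot x\in\Gamma(x)$ satisfies $f(x(t))\le f(x_0)$ while it remains in the open set.

Extend $U$ by $-\infty$ and $V$ by $+\infty$ to $\{p<0\}$, and remove $\mathcal I\cup\{0\}$ from the plane. Apply the theorem in the variables $(t,y)$ to
$$\min\{-U-C_0t,\ R/2\}\qquad\text{and}\qquad\min\{V-C_0t,\ R/2\}.$$
The required inequalities follow from $|h(s)|\le C_0+A|s|$. When $\beta\le\alpha$, we also use $|h(s)-\min\{\alpha s,\beta s\}|\le C_0$. Semicontinuity handles the end of the arc. ∎

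### 5.2 Linear Bounds

**Lemma 5.4** (Growth at the origin). *If $U,V$ have the properties listed in Theorem 5.1, then for some $C$ and all small $y$,*
$$U(y)\le C[y],\qquad V(y)\ge-C[y].\tag{6}$$

**Proof.** By symmetry, assume that $\beta\le\alpha$. We may decrease $\gamma$. Put $I=[\beta-\gamma,\alpha+\gamma]$.

By Lemma 5.3, we may *steer* $U$ along arcs with accelerations in $I$, and *follow* $V$ along some arc with accelerations in $[\beta,\alpha]$. The impact inequalities allow us to continue through impacts. All arcs below have small size and duration, so the points used are active.

We first record two facts.

*Leaving the origin.* If $\alpha\ge0$, there are $y_n\to0$ in $Q\setminus\{0\}$ with $U(y_n)\to0$. Otherwise (Z) would apply for every $s\le0$, and (5) would give $\alpha\le-\gamma$. Likewise, $V$ has such a sequence if $\beta\ge0$.

*Collapse.* If $\beta\le0$, choose $a_1<a_2<0$ in $I$. Steer with $a_1$ while rising and with $a_2$ while falling. Each bounce multiplies the take-off speed by $e\sqrt{a_2/a_1}<1$. The state therefore tends to $0$ in time $O([y])$, which gives $U(y)\le C[y]$.

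**Case 1: $\beta\le0\le\alpha$.** It remains to bound $V$. Let
$$S=\{p>0,\ v<\sqrt{2(\alpha+\gamma)p}\}.$$
From $y_n$ with $n$ large, the accelerations $\gamma$ and $-\gamma$ lead to any prescribed point $(P,0)$ in time $O(\sqrt P)$. Each $y\in S$ is reached from such a point, in time $O([y])$, with acceleration $\alpha+\gamma$ or $-\gamma$. Hence $V\ge U\ge-C[y]$ on $S$.

Now follow $V$ from a point $(p_0,v_0)\in\mathcal F\setminus S$. While the arc is outside $S$, it rises, $v^2-2\alpha p$ does not increase, and
$$2\gamma p\le v^2-2\alpha p\le v_0^2,\qquad \tfrac{d}{dt}\sqrt p\ge\sqrt{\gamma/2}.$$
It therefore enters $S$ in time $O(v_0)$, which proves the bound. For points of $\mathcal I$, use the impact inequality first.

**Case 2: $0<\beta\le\alpha$.** Take $\gamma<\beta$. From any $y\neq0$, steering or following reaches $Q$ in time $O([y])$, after at most one impact. It thus suffices to consider $y_1,y_2\in Q\setminus\{0\}$.

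Follow $V$ from $y_2$ for a time $t=N([y_1]+[y_2])$. The end point $(p,v)$ satisfies
$$p-p_2\ge\frac{\beta t^2}{2},\qquad \frac{v^2-v_2^2}{2(p-p_2)}\in[\beta,\alpha].$$
For a large fixed $N$, the constant acceleration $(v^2-v_1^2)/(2(p-p_1))$ belongs to $I$. It steers $y_1$ to $(p,v)$ in time $O(t)$. Since $U\le V$ there,
$$U(y_1)\le V(y_2)+C([y_1]+[y_2]).$$
Use the sequences leaving the origin, first for $y_2$ and then for $y_1$. This gives (6).

**Case 3: $\beta\le\alpha<0$.** Take $\gamma<|\alpha|$. Again it remains to bound $V$. When we follow $V$, each bounce multiplies the take-off speed by at most $e\sqrt{\beta/\alpha}$. If this number is less than one, the state tends to $0$ in time $O([y])$, and we are done.

Otherwise $e>0$, so (K) holds, and
$$\lambda:=e\sqrt{(\beta-\gamma)/(\alpha+\gamma)}>1.$$
We may assume that $y_n\neq0$ in (K). Indeed, if $y_n=0$ is a kick point, replace it by $(0,\varepsilon_n)$. If $U^n$ flows at $0$, then $\limsup_{y\to0,\,y\ne0}U^n(y)=U^n(0)$. Otherwise every $sv$ would be a test function at $0$, contradicting (5) and $\beta<0$.

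Steer $U^n$ from $y_n$ with acceleration $\alpha+\gamma$ while rising and $\beta-\gamma$ while falling. The first rebound speed is positive and tends to zero with $n$. Each later flight takes a speed $r$ into $[\lambda r,\lambda r+\varepsilon_n]$. Stop when the speed first reaches or exceeds a fixed small number $r/\lambda$. The elapsed time is $O(r)$. Letting $n\to\infty$ gives $r'\in[r/\lambda,r]$ with $U(0,r')\ge-Cr$.

Steering $U$ realizes every multiplier in $[1,\lambda]$. One further flight therefore gives $V(0,r)\ge U(0,r)\ge-Cr$. Following $V$ from any $y$ through its first impact completes the proof. ∎

### 5.3 Separation of the Blow-ups

Fix $h,\gamma,e$ and $C$. An *ordered pair of radius $R$* consists of a strict subsolution and a strict supersolution of radius $R$ that satisfy $U\le V$ and (6) on $\{[y]<R\}$.

**Lemma 5.5** (Order passes to relaxed limits). *Let $(U^n,V^n)$ be ordered pairs whose radii tend to infinity. Then $U^\infty=\limsup^*U^n$ and $V^\infty=\liminf_*V^n$ form an ordered pair of infinite radius, and $U^\infty<V^\infty$ off the origin.*

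**Proof.** The bounds (6) pass to the limit, so both limits vanish at $0$. The flow inequalities pass to the limit by the usual stability of viscosity inequalities.

Let $y_n\to y\in\mathcal I$ realize a finite value $U^\infty(y)$. The arcs of Lemma 5.3 from $y_n$ reach $\mathcal I$ in time $o(1)$. Applying the impact inequality there gives $U^\infty(y)\le U^\infty(G(y))-\gamma|v|$. The argument for $V^\infty$ is the same. It therefore suffices to prove the strict order on $\mathcal F$.

Suppose that it fails at $\bar y\in\mathcal F$. We first compare points with the same index: suppose that, along a subsequence, there are $y_n,y_n'\to\bar y$ with $U^n(y_n)-V^n(y_n')\ge-c$, where $c>0$ will be fixed below.

Choose $r>0$ such that the closed Euclidean ball of radius $3r$ about $\bar y$ avoids $\mathcal I\cup\{0\}$. Let $\Lambda$ bound $|v|+A$ on this ball, and put $\tau=r/\Lambda$ and $c=\gamma\tau/2$. Let $d_n$ be the cubic with $D_n(0)=y_n-y_n'$ and $D_n(\tau)=0$. Then $d_n\to0$ in $C^2$. Maximize
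$$U^n(y+D_n(t))-V^n(y)-\omega(t,y),\qquad \omega=\gamma t+K\max\{|y-y_n'|-\Lambda t,\,0\}^2,$$
over $0\le t\le\tau$ and $|y-y_n'|\le2r$.

The maximum is at least $-c$. It is not attained at $t=\tau$, where the function is at most $-\gamma\tau$. By (6), it is not attained on $|y-y_n'|=2r$ if $K$ is large, and both points are active for large $n$. Since $\omega_t+v\omega_p+A|\omega_v|\le\gamma$, this contradicts Lemma 5.2. We have proved that
$$\limsup_n\big(U^n(y_n)-V^n(y_n')\big)\le-c(\bar y)<0\qquad\text{whenever }y_n,y_n'\to\bar y.\tag{7}$$

To pass from (7) to the two limits, they must be realized along common indices. **Accordingly, in this lemma and in every use of it, the relaxed limits are taken along a subsequence for which the hypographs of $U^n$ and the epigraphs of $V^n$ converge as closed sets.** Every sequence has such a subsequence, by the compactness of Kuratowski convergence. Along it, for each $\bar y$ there are $y_n,y_n'\to\bar y$ with $U^n(y_n)\to U^\infty(\bar y)$ and $V^n(y_n')\to V^\infty(\bar y)$. Then (7) gives the strict order. ∎

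The passage to a subsequence restricts Lemma 5.5. The next result removes this restriction for the dilates of a single pair.

**Proposition 5.6** (Separation). *Let $(U,V)$ be an ordered pair of positive radius. Define*
$$\Phi=\limsup_{\rho\to0}{}^*U_\rho,\qquad \Psi=\liminf_{\rho\to0}{}_*\,V_\rho,$$
*where all scales $\rho\to0$ are used. Then $(\Phi,\Psi)$ is a homogeneous ordered pair of infinite radius, and $\Phi<\Psi$ off the origin.*

**Proof.** Homogeneity is immediate. The flow inequalities, the impact inequalities and (6) pass to these limits as in Lemma 5.5, since that part of its proof needs no subsequence. We prove the strict order.

*Step 1: bounded ratios of scales.* There are $\delta>0$ and $K>1$ such that every ordered pair of radius $R$ satisfies
$$U\le V_\lambda\quad\text{on }\{[y]<R/K\}\qquad\text{if }|\log\lambda|\le\delta.$$
Otherwise, take counterexamples with $\lambda_n\to1$ and $K_n\to\infty$, and dilate them so that the violating point has $[y]=1$. Lemma 5.5 gives a contradiction. By iteration, $(U,V_\lambda)$ is an ordered pair of some positive radius for every $\lambda>0$.

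*Step 2: a homogeneous barrier.* Fix $\bar y\ne0$, and choose $\rho_n\to0$ and $y_n\to\bar y$ with $V_{\rho_n}(y_n)\to\Psi(\bar y)$. Pass to a subsequence as in Lemma 5.5, and let $U^\infty,V^\infty$ be the limits of $U_{\rho_n},V_{\rho_n}$. Then $V^\infty(\bar y)=\Psi(\bar y)$. By Step 1 and Lemma 5.5, $(U^\infty,V^\infty_\lambda)$ is an ordered pair of infinite radius for every $\lambda$.

Let $\chi$ be the lsc envelope of $\inf_\lambda V^\infty_\lambda$. It is homogeneous, and $\chi\le V^\infty$. At each point, $\chi$ agrees with the limit of some sequence $V^\infty_{\lambda_k}$ with converging epigraphs, and this limit is at least $\chi$ everywhere. Apply Lemma 5.5 to the pairs $(U^\infty,V^\infty_{\lambda_k})$. It follows that $\chi$ is a strict supersolution satisfying (6), and that $U^\infty<\chi$ off the origin.

*Step 3: all smaller scales.* By compactness, $U<\chi$ on $\{[y]=\rho_n\}$ for some large $n$. On $\{[y]\le\rho_n\}$, the function $U-\chi$ cannot have a positive maximum. Indeed, it vanishes at $0$, the impact inequalities exclude $\mathcal I$, and Lemma 5.2 with $d=\omega=0$ excludes $\mathcal F$. Thus $U\le\chi$ on this ball.

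Now take any sequence of scales $\rho_k'$ realizing $\Phi(\bar y)$, and apply Lemma 5.5 to $(U_{\rho_k'},\chi)$. We obtain
$$\Phi(\bar y)<\chi(\bar y)\le V^\infty(\bar y)=\Psi(\bar y).\qquad∎$$

### 5.4 Proof of Theorem 5.1

Suppose that such $U,V$ exist. Lemma 5.4 and Proposition 5.6 provide $\Phi$ and $\Psi$. The next two propositions lead to a contradiction.

**Proposition 5.7** (Effect of the kicks). *If $U$ satisfies (K), then $\Psi(0,1)>0$.*

**Proof.** Suppose that $\Psi(0,1)\le0$. Since $\Phi<\Psi$, there is a small ball $B=\{[y]\le r_0\}$ with $U<\Psi$ on $B\setminus\{0\}$.

*Claim.* Let $U^j$ be usc functions whose active points satisfy the alternative in (K). Suppose that $\limsup^*U^j\le\Psi$ on $B$, strictly off $0$, and that $U^j(y_j)\to0$ for some $y_j\to0$. Then there are kick points $y_j'\to0$ with $U^j(y'_j)\to0$.

Following $\Psi$ from $(0,1)$ gives a point $y^*$ with positive coordinates and $\Psi(y^*)$ finite. Choose $\rho_j\to0$ so slowly that $(d_j,w_j):=\rho_j\circ y^*-y_j$ has positive coordinates. Maximize
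$$U^j(y)-\Psi\big(y+(d_j+w_jt,\ w_j)\big)-\gamma t\qquad\text{over }[0,1]\times B.$$
The value at $(0,y_j)$ tends to zero. Hence the maximizers tend to $(0,0)$, and the values of $U^j$ there tend to zero. The argument of $\Psi$ lies in $\mathcal F$. If $U^j$ flowed at all nearby points with nearby values, Lemma 5.2 would give $\gamma\ge2\gamma$. This proves the claim.

Apply the claim to the functions $U^n$ in (K). Their kick points lead to points $(0,r_n)\to0$ where $U^n\ge-o(1)$ and $\Psi\le0$. Consequently,
$$M_n:=\max_B(U^n-\Psi)\to0.$$
The maximizers tend to $0$ and are active. Fix a large $n$. Lemma 5.2 excludes a maximizer in $\mathcal F$. A maximizer $y$ cannot be a kick point either, because $r\ge-ev$ implies $\Psi(0,r)\le\Psi(G(y))\le\Psi(y)$. Thus $0$ is the only maximizer.

Apply the claim again, to the constant sequence $U^n-M_n$. It gives kick points at which $U^n\to M_n$. After the kick, $U^n-\Psi\ge M_n+\gamma\varepsilon_n-o(1)$. This contradicts the definition of $M_n$. ∎

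**Proposition 5.8** (The plastic alternative). *If $U$ and $V$ satisfy (Z), it is impossible that*
$$\Phi\le-\gamma|v|\quad\text{and}\quad\Psi\ge\gamma|v|\qquad\text{on }\mathcal I.\tag{8}$$

**Proof.** Assume (8). Since $\Phi(1,0)<\Psi(1,0)$, by symmetry we may assume that $\Phi(1,0)<0$. Put
$$s_-=\sup_{v>0}\Phi/v\in[-\infty,\infty),\qquad s_+=\max\{s_-,0\}.$$
If $s_-$ is finite, it is attained in $\mathcal F$, and the test function $s_-v$ gives $h(s_-)\ge\gamma$. If $s_-<s\le0$, then $\Phi<sv$ on $Q\setminus\{0\}$. Hence $U\le sv$ near $0$ in $Q$, and (Z) applies. Therefore
$$h\ge\gamma\quad\text{on }[s_-,s_+]\cap\mathbb R.\tag{9}$$

We also need the following implication, for each constant $d$ and all $p$ with $p,\,p+d\ge0$:
$$\Phi(p+d,0)\le\Psi(p,0)\ \ \forall p\quad\Longrightarrow\quad\Phi(p+d,v)<\Psi(p,v)\ \ \forall p,\ \forall v>0.\tag{10}$$
Indeed, the difference tends to $-\infty$ as $[y]\to\infty$, by homogeneity, semicontinuity and the strict order. If the conclusion failed, the difference would attain its maximum over $Q$ at a point with $v>0$. This contradicts Lemma 5.2.

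**Case 1: $\Psi(1,0)>0$.** Let $s'=\inf_{v>0}\Psi/v$. If $s'$ is finite, it is attained, so $h(s')<0$. The hypothesis of (10) holds for every $d$, which gives $s'>s_-$. By (9), $s'>s_+$, and this also holds if $s'=\infty$. Hence $\Psi>s_+v$ on $Q\setminus\{0\}$. Condition (Z) for $V$ gives $h(s_+)<0$, contradicting (9).

**Case 2: $\Psi(1,0)\le0$.** Subtract a small positive multiple of $(p^2+v^4)^{1/4}$ from $\Psi$ and halve $\gamma$. This preserves homogeneity, the flow inequality, the strict order and (8), and hence also (10). We may thus assume that $k:=\Psi(1,0)<0$.

First we show that
$$\Psi\ge k\sqrt p+s_+v\qquad(p>0,\ v\le0).\tag{11}$$
By (8), the ratio $(\Psi-s_+v)/\sqrt p$ is positive near $\mathcal I$. It therefore attains its infimum $k'\le k$ on this region. If it did so at a point with $v<0$, the flow inequality would give
$$\frac{k'v}{2\sqrt p}+h(s_+)<0.$$
Both terms are positive. Hence the infimum is attained at $v=0$, and $k'=k$.

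Next we show that, if $s_-$ is finite,
$$\Psi\ge k\sqrt p+s_-v\qquad\text{near }(1,0),\text{ for }v\ge0.\tag{12}$$
Consider
$$s'=\sup\left\{\frac{\Phi(y_1)-\Psi(y_2)}{v_1-v_2}:\ p_1\ge p_2\ge0,\ v_1>v_2\ge0\right\}.$$
Taking $y_2=0$ gives $s'\ge s_-$. Normalize $[y_1]=1$. By (10) and $k<0$, the numerator is negative on the boundary $v_1=v_2$. Thus $s'$ is finite and attained. A maximizer has the following properties.

- We have $v_2=0$. Otherwise Lemma 5.2, with $d(t)=p_1-p_2+(v_1-v_2)t$ and $\omega=0$, gives a contradiction.
- We have $p_2=p_1$, because $\Psi(p,0)=k\sqrt p$ is strictly decreasing.
- We have $p_1>0$. Otherwise, take the arc of Lemma 5.3 for $\Phi$ from $(0,v_1)$. Along it, $\Phi(y(t))-s'v(t)\ge-O(t)$, whereas $-\Psi(p(t),0)\ge|k|\sqrt{v_1t/2}$. For small $t$, this contradicts the definition of $s'$.

Comparing the maximizer with $y_2=(p_1,v)$ gives $\Psi(p_1,v)\ge\Psi(p_1,0)+s'v$ for $0\le v<v_1$. Homogeneity now yields (12).

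Finally, define $\psi_j\in C^1(\mathbb R)$ by
$$\psi_j(0)=0,\qquad \psi_j'(v)=\max\{s_+-j\max\{v,0\},\ s_-\}.$$
The lsc functions
$$\Psi-k\sqrt p-\psi_j(v)+|y-(1,0)|^2$$
increase with $j$ and vanish at $(1,0)$. Their limit is positive elsewhere in a small closed ball about this point. This follows from (11) and (12), or from (11) alone if $s_-=-\infty$. Their minimizers $y_j$ therefore tend to $(1,0)$. The flow inequality gives $h(\psi_j'(v_j))\le-\gamma+o(1)$, contradicting (9). ∎

If $e=0$, the impact inequalities are exactly (8). If $e>0$, Proposition 5.7 and its symmetric version give $\Phi(0,1)<0<\Psi(0,1)$, and the impact inequalities again give (8). In both cases Proposition 5.8 is contradicted. This proves Theorem 5.1. ∎

### 5.5 Proof of Theorem 4.5

*Step 1: strict inequalities.* Enlarge $A$ to account for the additional input. Put
$$\Theta(t,x)=\exp(K(T-t))\sqrt{1+|x|^2}-v/2.$$
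Choose $K$ so large that
$$\Theta_t+v\Theta_p+A|\Theta_v|+\sup|b|\,|\Theta_z|\le-1.$$
Note that $\Theta-\Theta\circ G\ge|v|/2$ on $\mathcal I$, and that $\Theta_v=-1/2$ on $\mathcal Z$.

Suppose that the theorem fails. For a small $\eta>0$, the functions
$$\hat U=W^+_{\theta'}-\eta\Theta,\qquad \hat V=W^-_\theta+\eta\Theta$$
satisfy $M:=\max(\hat U-\hat V)>0$. Their differential inequalities hold with margin $\eta$, and their impact inequalities hold with margin $\eta|v|/2$.

No maximizer has $t=T$ or $x\in\mathcal I$. None has $x\in\mathcal F$, by the classical doubling of variables and $H_{\theta'}\le H_\theta$. That argument also applies at $t=0$ and at $p=0<v$, since both viscosity inequalities hold there. Hence all maximizers lie in $\mathcal Z$.

*Step 2: doubling the tangential variables.* Let $\xi=(t,z)$ and $\nu>0$. In case (i), put
$$\mu=1,\qquad \kappa=(\theta'-\theta)/2.$$
In case (ii), the set $\mathcal Z$ is connected. After exchanging the players if necessary, there is thus $c>0$ with $\beta\le-c$ and $\alpha\ge c$ near the maximizers. Put
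$$\mu=1/(1+\sqrt\nu),\qquad \kappa=c\sqrt\nu/2.$$
In both cases, near the maximizers,
$$H_{\theta'}(x,s/\mu,\zeta)\le H_{\theta+2\kappa}(x,s,\zeta)+C\sqrt\nu\,(1+|\zeta|).\tag{13}$$
In case (i) this is immediate. In case (ii) it follows from
$$H(x,s/\mu,\zeta)\le(1+\sqrt\nu)H(x,s,\zeta)+C\sqrt\nu\,(1+|\zeta|),\qquad H\le C(1+|\zeta|)-c|s|.$$

Write $\mu y=(\mu p,\mu v)$, and let $(y_\nu,\xi_\nu,\xi_\nu')$ maximize
$$\hat U(\mu y,\xi)-\hat V(y,\xi')-\frac{|\xi-\xi'|^2}{2\nu}.$$
This maximum is at least $M$, because the scaling fixes $y=0$. Its cluster points as $\nu\to0$ are therefore maximizers of $\hat U-\hat V$. It follows that
$$y_\nu\to0,\qquad |\xi_\nu-\xi_\nu'|=o(\sqrt\nu),\qquad t_\nu,t_\nu'<T.$$
Put $\pi=(\pi_t,\zeta)=(\xi_\nu-\xi_\nu')/\nu$, so that $\sqrt\nu\,|\zeta|\to0$.

*Step 3: the planar pair.* Define
$$U(y)=\max_\xi\Big\{\hat U(\mu y,\xi)-\pi\cdot(\xi-\xi_\nu)-\tfrac2\nu|\xi-\xi_\nu|^2\Big\}-\hat U(\mu y_\nu,\xi_\nu),$$
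$$V(y)=\min_{\xi'}\Big\{\hat V(y,\xi')-\pi\cdot(\xi'-\xi'_\nu)+\tfrac2\nu|\xi'-\xi'_\nu|^2\Big\}-\hat V(y_\nu,\xi'_\nu),$$
$$h(s)=\pi_t+H_{\theta+\kappa}\big((y_\nu,z_\nu'),s,\zeta\big).$$
The function $h$ is Lipschitz and satisfies (5). Expanding the square in Step 2 shows that $U\le V$ and $U(y_\nu)=V(y_\nu)=0$. It also shows that $\xi_\nu$ and $\xi_\nu'$ are the only optimizers at $y=y_\nu$. By semicontinuity, the optimizers for $U$ tend to $\xi_\nu$ as $(y,U(y))\to(y_\nu,0)$, and likewise for $V$.

In a sufficiently small such neighborhood, the states involved differ from $(y_\nu,z_\nu')$ by $o(\sqrt\nu)$. Freezing the state changes the Hamiltonian by at most
$$o(\sqrt\nu)(1+|s|+|\zeta|)\le o(1)+\kappa|s|/2.$$
The scaling by $\mu$ leaves $v\varphi_p$ unchanged and replaces $\varphi_v$ by $\varphi_v/\mu$. Fix $\nu$ small and put $\gamma=\min\{\eta/8,\kappa/2\}$. By (13), $U$ and $V$ satisfy the strict flow and impact inequalities of Section 5.1 at all points near $y_\nu$ where their values are near zero.

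The impact inequalities exclude $y_\nu\in\mathcal I$, and Lemma 5.2 excludes $y_\nu\in\mathcal F$. Thus $y_\nu=0$, and $U,V$ are a strict subsolution and a strict supersolution of positive radius. Since $\Theta_v=-1/2$ on $\mathcal Z$, (Contact) gives (Z) for both, including for $s=0$.

For $e=0$, this contradicts Theorem 5.1. Only the definitions of subsolution and supersolution have been used so far.

*Step 4: the case $e>0$.* Choose $\varepsilon_n\to0$ along which $W^+_{\theta'}$ is realized at $(0,\xi_\nu)$. Define $U^n$ by the formula for $U$, with $W^{\varepsilon_n}-\eta\Theta$ inside the maximum. Then $\limsup^*U^n\le U$, and $U^n(y_n)\to0$ for some $y_n\to0$. For large $n$, the optimizers localize as in Step 3.

For small $|v|$ and $\varepsilon_n$, and for $r\in R_{\varepsilon_n}(v)$,
$$\Theta(t,0,v,z)-\Theta(t,0,r,z)\ge(r-v)/4\ge\varepsilon_n/4.$$
The alternative in Proposition 4.4 therefore gives (K), with $\varepsilon_n/\mu$ in place of $\varepsilon_n$. The same argument applies to $V$. This again contradicts Theorem 5.1. ∎

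## 6 Applications

### 6.1 Robust Control of an Impact Oscillator

Let $a=f(x)+u_1+u_2$ with $|u_i|\le\bar u_i$, and let $b$ and $L$ depend only on the state. If
$$|\bar u_1-\bar u_2|>|f|\quad\text{on }\mathcal Z,$$
then (2) holds. The worst-case control problem then has a continuous limiting value for every $e$.

Without this inequality, the system may alternate between forced chatter and forced lift-off. Fix $\bar u_2$ and regard the actuator bound $\bar u_1$ as the parameter $\theta$. Theorem 4.1 gives a limiting value at almost every initial condition, for all but countably many actuator bounds. For $e=0$, both statements also hold for the rigid value.

### 6.2 A Bouncing Ball Without a Rigid Value

**Theorem 6.1** (Sticking can destroy the value). *Let $e\in(0,1]$, $T=1$ and $g=1+e^2$. Consider the game without $z$ given by*
$$a=u_1+u_2-g,\qquad |u_1|\le2,\quad|u_2|\le1,\qquad L=u_1+u_2,$$
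$$q=-K\min\big\{1,\ \sqrt p+\max\{v,-ev\}\big\}.$$
*Assumption 2.1 holds. If $K$ is large, then for all sufficiently small $|\theta|$ the $\theta$-game started from rest at time $0$ satisfies*
$$\mathcal J^0_-\le-\tfrac54<-1\le\mathcal J^0_+.$$

**Proof.** Isaacs' condition holds because the inputs are separated. Also $q=q\circ G$ on $\mathcal I$ and $q(0,0)=0$.

Against any strategy of $P_1$, let
$$u_2=\min\{1,\ g-u_1-\max\{\theta,0\}\},$$
and let $u_0=0$ if it belongs to $P_2$. This is admissible for $\theta\le e^2$. The total normal acceleration is nonpositive, so the ball can stay at rest, and $L\ge-1$. Hence $\mathcal J^0_+\ge-1$.

Now fix a strategy of $P_2$. Let $P_1$ use $u_1=-2$, with $u_0=0$ if it belongs to $P_1$. The ball stays at rest. If $u_2\le1/2$ throughout $[0,1/2)$, the cost is at most $-\frac34-\frac12=-\frac54$.

Otherwise, $u_2>1/2$ on some interval before time $1/2$. Using $u_1=2$ on an arbitrarily short part of it lifts the ball. From then on, $P_1$ can respond to the piecewise constant input of $P_2$ so as to realize any acceleration in
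$$[-2-e^2+|\theta|,\ -e^2-|\theta|].$$
Use the upper end of this interval while rising and the lower end while falling. At $\theta=0$, this multiplies the take-off speed by $\sqrt{2+e^2}$. For small $|\theta|$, every multiplier in $[1,\sqrt2]$ is therefore available.

It follows that $P_1$ can reach a fixed small take-off speed $r_*$ in time $O(r_*)<1/2$ and maintain it. Along the resulting motion, $\sqrt p+\max\{v,-ev\}$ is bounded below by a positive constant independent of the strategy and of $\theta$. Since $L\le3$, the cost is at most $-5/4$ when $K$ is large. ∎

All inputs in this proof are piecewise constant, and for such inputs the motions of this system are unique [2]. The gap is therefore not caused by nonuniqueness. It arises because $P_1$ can amplify any bounce but cannot start one without help from $P_2$.

## 7 Further Connections with the Literature

The flight and impact conditions of Section 4 are viscosity forms of the two HJBI equations in [14]. Related reset conditions are used for reachability computations in [5, 7]. The contact condition is the additional ingredient that gives uniqueness in Theorem 4.2.

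Freezing the tangential variables and examining critical slopes is the method of Lions and Souganidis [15], developed further by Forcadel, Imbert and Monneau [10]. Their Hamiltonians are coercive and their transverse problem is one-dimensional. Here the transverse problem is two-dimensional and noncoercive, and its blow-ups may be discontinuous. Proposition 5.6 replaces their analysis of slopes. Its first step adapts the sliding idea of Berestycki and Nirenberg [4] to dilations.

The two continuations come from [1, 2] and from [12, 16], respectively. It is shown in [12] that different regularizations can continue a Zeno trajectory differently. Theorems 4.1 and 6.1 show that the choice of continuation can also decide whether a game has a value.

## 8 Conclusion and Future Work

For finite-horizon games with one frictionless contact that satisfy Assumption 2.1, we have given conditions on the data under which a value exists through grazing and beyond Zeno times. The limiting value exists generically for every restitution coefficient, in the sense of Theorem 4.1, and everywhere under (2). The corresponding generic theorem for the rigid value is true exactly when $e=0$.

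The results provide approximate saddle points in sampled strategies. They do not provide exact equilibria in static feedback. They also do not cover inputs at jumps, as in the juggling example of [14], or friction, or several contacts. Two further questions remain open: whether $\alpha\neq\beta$ on $\mathcal Z$ can replace (2), and whether mixed strategies restore the rigid value for $e>0$.
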